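\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}\newtheorem{example}{Example}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\ZZ}{\mathbb{Z}}\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}\newcommand{\HH}{\mathbb{H}}\newcommand{\MM}{\mathbb{M}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bu}{\mathbf{u}}
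\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{The Cost of Rare Carries in Computing\\ Modulo Prime-Power Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two encoders observe sources over $\ZZ_{p^r}$, $r\ge2$, and a decoder must recover their sum $Z$. Each source is uniform and independent of $Z$. The sum is a multiple of $p$ except with probability $\eta$, and it can equal every multiple of $p$. We let $\eta\to0$ with the conditional laws of $Z$ fixed. We prove that every code whose two rates are $H(Z)+O(\eta)$ needs rate $H(Z)+\gamma\eta-o(\eta)$ at each encoder. The constant $\gamma>0$ is the entropy of a one-digit carry, minimized over all sets of digits. A simple code meets this bound when $r=2$, and also when $r>2$ under a condition on the upper digits of $Z$. Over $\ZZ_4$ we have $\gamma=1$, and the region of Quasi Group Codes (QGC) stays a constant distance from the optimum. In the example for which QGC's achieve $1.67$ bits, $1.498$ bits suffice.
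\end{abstract}

\section{Introduction}
\IEEEPARstart{K}{\"orner} and Marton showed that two encoders can convey the modulo-two sum $Z$ of symmetric binary sources at rate $H(Z)$ each \cite{KM}. This meets the cut-set bound, and the argument works over any finite field. Over $\ZZ_{p^r}$ the same argument uses group codes, and each subgroup adds a constraint on the rate \cite{KP,SP}. Transversal group codes reduce the resulting loss \cite{HSP15}. Heidari and Pradhan reduced it further with QGC's \cite{HP}; see also \cite{HSP17}. These works give inner bounds and leave open how much of the loss is necessary.

Few converses go beyond the cut-set bound. Han and Kobayashi characterized the functions that always require the Slepian--Wolf rates \cite{HK}, and modular sums are not among them. Nair and Wang bounded weighted sum rates in the modulo-sum problem \cite{NW}. Sun recently used the Pl\"unnecke--Ruzsa inequality to separate a three-user problem over a field from its cut-set bound \cite{Sun}. For the sources of \cite[Example 1]{HP}, we know of no published lower bound other than $H(Z)$.

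In this paper, we find the loss to first order for a family of sources over $\ZZ_{p^r}$ that contains this example. Each source is uniform and independent of $Z$, every multiple of $p$ is a possible value of $Z$, and $Z$ is not a multiple of $p$ with probability $\eta\to0$. Among codes whose two rates are $H(Z)+O(\eta)$, the least loss at each encoder is $\gamma\eta+o(\eta)$, where $\gamma$ is the least entropy of a carry. The lower bound holds for all $r\ge2$. The matching upper bound holds for $r=2$, and for larger $r$ when group codes suffice for the upper digits. The upper bound is a short application of the group codes of \cite{KP}. The main contribution is the converse, which covers arbitrary encoders of any block length.

The choice of digits that minimizes the \emph{probability} of a carry was studied by Diaconis, Shao and Soundararajan \cite{DSS} and by Alon \cite{Alon}, for a single digit. Here an encoder can use a digit set in $n$ dimensions, and we must show that this brings no first-order gain. We use the theorem of Gowers, Green, Manners and Tao on Marton's conjecture \cite{GGMT}, the strong functional representation lemma \cite{LE}, and the random shift of Blum, Luby and Rubinfeld \cite{BLR}. The absence of additive lifts from $\ZZ_2^n$ to $\ZZ_4^n$ also drives the analysis of the GHZ game in \cite{BKM}.

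Section \ref{sec:pre} fixes the notation and the model. Section \ref{sec:digit} describes the codes. Section \ref{sec:dsc} states the converse and compares it with QGC's, and Section \ref{sec:con} concludes. The appendices contain the full proof of the converse.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Logarithms are to base 2, and $h_b$ is the binary entropy function. Bold letters are vectors of length $n$, and maps act on them coordinatewise. For a set $\cP\subseteq[1:n]$, $\one_\cP$ is its indicator and $\bx_\cP$ is $\bx$ with the other coordinates set to zero. For a group $\mathbb A$, $\mathbb A^\cP$ is the group of vectors that vanish outside $\cP$. A \emph{$t$-random set} contains each index independently with probability $t$.

Fix a prime $p$ and $r\ge2$. Put $q=p^r$, $\GG=\ZZ_q$ and $\HH=p\ZZ_q$. We write $[a]_s$ for $a\bmod p^s$, and $\bar a\in\ZZ_p$ for $a\bmod p$.

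\subsection{Definitions}
The sources are memoryless. The symbol $X_1$ is uniform over $\GG$ and $X_2=Z-X_1$, where $Z$ is independent of $X_1$ and
\begin{equation}\label{eq:model}
P_Z=(1-\eta)\nu+\eta\mu .
\end{equation}
Here $\nu$ is a PMF on $\HH$ \emph{with full support}, and $\mu$ is any PMF on $\GG\setminus\HH$. Both stay fixed as $\eta$ varies.

\begin{definition}[Achievable Rates]
A pair $(R_1,R_2)$ is achievable if there are encoders $f_i$ on $\GG^n$, with at most $2^{nR_i+o(n)}$ values, such that $\bZ$ can be recovered from $(f_1(\bX_1),f_2(\bX_2))$ with error probability tending to zero.
\end{definition}

\begin{definition}[Digits and Carries]
A digit map is a function $d:\ZZ_p\to\GG$ with $\overline{d(u)}=u$ for all $u$. The standard digit map $\iota$ takes values in $\{0,\dots,p-1\}$. Write $\partial_ad(u)=d(u+a)-d(u)$. With $U$ uniform over $\ZZ_p$, the carry entropy is
\begin{equation}\label{eq:gamma}
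\gamma=\min_d\sum_z\mu(z)\,H\big(\partial_{\bar z}d(U)\big).
\end{equation}
\end{definition}

We use two published results. For independent $V,V'$ in an abelian group, let $\dist(V,V')=H(V-V')-\frac12H(V)-\frac12H(V')$. This depends only on the two laws, is invariant under translating either one, and obeys the triangle inequality \cite{Tao}. Let $u_K$ be the uniform law on a subgroup $K$.
\begin{itemize}
\item \emph{Marton's conjecture} \cite[Theorem 1.3]{GGMT}. If an abelian group is annihilated by $m$, then every finitely supported law $\pi$ on it has a subgroup $K$ with $\dist(\pi,u_K)\le cm^3\dist(\pi,\pi)$. The constant $c$ is absolute.
\item \emph{Strong functional representation} \cite{LE}. For a finite pair $(V,M)$ with $J=I(V;M)$, there is $\Omega$ independent of $V$ such that $M$ is a function of $(V,\Omega)$ and $H(M|\Omega)\le J+\log(J+1)+4$.
\end{itemize}

\section{Digit Codes}\label{sec:digit}
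A digit code splits each symbol into a digit and a remainder, and applies a group code to each part. We first recall the rate of a group code.

\begin{lem}[\cite{KP,SP}]\label{lem:group}
Let $(V,S)$ be memoryless, with $V$ over $\ZZ_{p^r}$. A random homomorphism on $\ZZ_{p^r}^n$ lets a decoder that knows $\bS$ recover $\bV$ at every rate above
\[
\max_{0\le s<r}\ \frac{r}{r-s}\,H(V\,|\,[V]_s,S).
\]
For a concatenation of two memoryless blocks, the entropies are averaged.
\end{lem}
\begin{proof}
Map into $\ZZ_{p^r}^l$. Consider typical candidates whose difference from $\bV$ is divisible by $p^s$ but not by $p^{s+1}$. There are at most $2^{nH(V|[V]_s,S)+o(n)}$ of them, and each has the same image as $\bV$ with probability $p^{-l(r-s)}$. Apply the union bound.
\end{proof}

\begin{theorem}\label{thm:ach}
Suppose that $\eta\le2^{-r}$ and that
\begin{equation}\label{eq:cond}
\frac{H(Z|[Z]_s)}{r-s}\le\frac{H(Z|\bar Z)}{r-1}\qquad\text{for }2\le s<r .
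\end{equation}
Then $R_1=R_2=H(Z)+\gamma\eta$ is achievable for the sources (\ref{eq:model}).
\end{theorem}
\begin{remark}
Condition (\ref{eq:cond}) is empty when $r=2$. For any $r$, it holds when $P_Z$ is constant on the cosets of $\HH$. It also holds for small $\eta$ when $\nu$ satisfies it strictly.
\end{remark}
\begin{proof}
Let $X=-X_1$ and $Y=X_2$, and let $d$ attain (\ref{eq:gamma}). Put
\[
D=d(\bar Y)-d(\bar X),\qquad E=\big(Y-d(\bar Y)\big)-\big(X-d(\bar X)\big)\in\HH .
\]
Then $Z=D+E$. Each of $D$ and $E$ is a difference of symbols known to the two encoders. If both encoders apply the same homomorphism, the decoder obtains its value on that difference.

Since $D=\partial_{\bar Z}d(\bar X)$, we have $H(D)=H(\bar Z)+\gamma\eta$ and $H(D|[D]_s)\le\gamma\eta$ for $s\ge1$. Standard digits have a binary carry, so $\gamma\le1$. Also $H(\bar Z)\ge r\eta$. Lemma \ref{lem:group} therefore conveys $D$ at rate $H(D)$.

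Next apply Lemma \ref{lem:group} over $\HH\cong\ZZ_{p^{r-1}}$ to $E$, with side information $D$. The variable $D$ determines $\bar Z$, and is independent of $Z$ given $\bar Z$. So the rate is $\max_{1\le s<r}\frac{r-1}{r-s}H(Z|[Z]_s)$. By (\ref{eq:cond}) this equals $H(Z|\bar Z)$.
\end{proof}

\begin{example}
For $a\ne0$, the function $\partial_ad$ is not constant: its $p$ values sum to zero, while $pc\neq0$ for a unit $c$. Hence $\gamma\ge h_b(1/p)$. Standard digits give equality when $\mu$ is supported on $\pm1+\HH$. In particular, $\gamma=1$ for $p=2$ and $\gamma=h_b(1/3)$ for $p=3$, whatever $\mu$ is.
\end{example}

\section{Distributed Source Coding}\label{sec:dsc}
The next theorem shows that no code improves on Theorem \ref{thm:ach} to first order. It does not need (\ref{eq:cond}).

\begin{theorem}\label{thm:conv}
Fix $p,r,\nu,\mu$ as in (\ref{eq:model}), and fix $A,\epsilon>0$. There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, every achievable pair with $\max\{R_1,R_2\}\le H(Z)+A\eta$ satisfies
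\[
\min\{R_1,R_2\}\ \ge\ H(Z)+(\gamma-\epsilon)\eta .
\]
\end{theorem}

\begin{proof}[Outline of the proof]
Near the cut-set bound, a sparse shift of the source changes an encoder's message in an almost predictable way (Appendix \ref{app:shift}). The encoder is then close to a map that subtracts an $n$-dimensional digit and reduces modulo a subgroup (Appendix \ref{app:digit}).

The key step is in Appendix \ref{app:carry}. We confine the lowest digits to vary on a $t$-random set. The location of this set has entropy about $tn\log(1/t)$, so errors of entropy $O(tn)$ say little about it. Up to such errors, the $n$-dimensional digit map is additive over disjoint supports. Two source vectors with the same messages then give a linear relation in each coordinate, and these relations can be combined coordinate by coordinate. If they generated a nonzero element of $\HH$ in many coordinates, they would locate the random set too well. It follows that most coordinates have a \emph{one-dimensional} digit map whose carry is revealed by the messages. Appendix \ref{app:final} charges the entropy of these carries to each encoder.
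\end{proof}

\begin{cor}\label{cor:main}
Suppose that $r=2$, or more generally that (\ref{eq:cond}) holds for all small $\eta$. As $\eta\to0$, the set of achievable values of $\big(R_1-H(Z),\,R_2-H(Z)\big)/\eta$ converges on bounded sets to the quadrant $[\gamma,\infty)^2$. The least sum rate is $2H(Z)+2\gamma\eta+o(\eta)$.
\end{cor}
\begin{proof}
The first claim combines the two theorems. For the second, use $R_i\ge H(Z)$ and take $A=2$.
\end{proof}

The QGC region does not approach this optimum over $\ZZ_4$, even with auxiliary variables of many letters.

\begin{lem}\label{lem:qgc}
Over $\ZZ_4$, every pair in the region of \cite[Theorem 1]{HP} satisfies
\[
R_1+R_2\ge2H(Z)+\tfrac12\big(H(Z|\bar Z)-H(\bar Z)\big).
\]
This remains true if the auxiliary variables $W_1,W_2$ are vectors of any length.
\end{lem}
\begin{proof}
In that region $W_1,W_2$ are independent given $Q$, and $W=W_1+W_2$. The rates satisfy $R_i\ge2-\lambda H(W_i|Q)$ for some $\lambda\ge0$ with
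\[
\lambda H(W|Q)\le2-H(Z),\qquad\lambda H(W|\bar W,Q)\le1-H(Z|\bar Z).
\]
Fix the value of $Q$. The difference $W_1-W_2$ determines $\bar W$, and together with $W$ it determines $\bar W_1$. Also $H(W_1|\bar W_1)=H(W|\bar W,W_2)\le H(W|\bar W)$. Hence
\[
H(W_1)+H(W_2)\le H(W_1-W_2)+2H(W|\bar W).
\]
The sum--difference inequality \cite[Theorem 1.10]{Tao} states that $H(W_1-W_2)\le3H(W)-H(W_1)-H(W_2)$. Thus $H(W_1)+H(W_2)\le\frac32H(W)+H(W|\bar W)$. Average over $Q$ and multiply by $\lambda$.
\end{proof}

\begin{example}\label{ex:z4}
Consider the sources of \cite[Example 1]{HP}. After subtracting $1$ from $X_2$, the sum has the law in Table \ref{tab:Z} with $\eta=0.1$.

\begin{table}[h]
\caption{Distribution of $Z$}\label{tab:Z}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$Z$&0&1&2&3\\\hline
$P_Z$&$(1-\eta)\delta$&$\eta(1-\delta)$&$(1-\eta)(1-\delta)$&$\eta\delta$\\\hline
\end{tabular}
\end{table}

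Fix $\delta\in(0,1)$ and let $\eta\to0$. By Corollary \ref{cor:main}, the least symmetric rate is
\[
h_b(\delta)+h_b(\eta)+\eta+o(\eta).
\]
By Lemma \ref{lem:qgc}, symmetric QGC rates exceed this by at least $h_b(\delta)/4-o(1)$.

Now take $\eta=0.1$ and $\delta=0.6$, as in \cite{HP}. Then $H(\bar Z)\approx0.469$, $H(Z|\bar Z)\approx0.971$ and $H(Z)\approx1.440$. Split only a fraction $\theta$ of the symbols into standard digits. Use one group code for $D$ on those symbols and $Z$ on the others, and a binary linear code for $E$. By Lemma \ref{lem:group}, the rate $H(Z)+\theta\eta$ is achievable when
\[
\theta\eta+(1-\theta)H(Z|\bar Z)\le H(\bar Z).
\]
The choice $\theta=0.58$ gives $R_i\le1.498$. The rates reported in \cite{HP} are $1.94$ for group codes, $1.72$ for unstructured codes, $1.69$ for transversal group codes and $1.67$ for QGC's. By Lemma \ref{lem:qgc}, no choice of QGC parameters gives a symmetric rate below $1.565$.
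\end{example}

\begin{remark}
Theorem \ref{thm:conv} is asymptotic, and its proof gives a very small $\eta_0$. It does not determine the optimum at $\eta=0.1$, which Example \ref{ex:z4} places between $1.439$ and $1.498$. It also leaves open the part of the region where one rate exceeds $H(Z)$ by much more than $\eta$.
\end{remark}

\section{Conclusion}\label{sec:con}
We studied uniform sources whose modulo-$p^r$ sum is independent of each source and is rarely outside $p\ZZ_{p^r}$, where it has full support. Near the cut-set point, each encoder must pay the least entropy of a one-digit carry. Digit codes pay only this amount when $r=2$ or (\ref{eq:cond}) holds, so no construction can improve on them to first order. The exact rate for fixed $\eta$ remains open.

\appendices
\section{Shifts of the Source}\label{app:shift}
Fix a sequence of codes that achieves $(R_1,R_2)$, with $\Delta_i=R_i-H(Z)\le A\eta$. Let $\bX=-\bX_1$, $\bY=\bX_2=\bX+\bZ$, $f(\bx)=f_1(-\bx)$ and $g=f_2$.

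We use an integer $k\ge1$ and a number $0<t\le t_0^2$, where $t_0=\frac12\min_{h\in\HH}\nu(h)$. We take $\eta$ so small that
\begin{equation}\label{eq:eta}
H(\bar Z)+(A+1)\eta\le t^2 ,
\end{equation}
and then $n$ so large that each $o(n)$ term below is at most $\eta n$. Note that $P_Z(h)\ge t_0$ for all $h\in\HH$. \emph{Constants in $O(\cdot)$ depend only on $p,r,\nu,A,k$.} They do not depend on $t$, $\eta$, $n$ or the code.

For fixed $\bz\in\GG^n$, define
\[
a(\bz)=H(g(\bX+\bz)|f(\bX)),\quad b(\bz)=H(f(\bX)|g(\bX+\bz)),\quad\|\bz\|=H(f(\bX+\bz)|f(\bX)).
\]
Since $\bZ$ is independent of $\bY$, Fano's inequality gives $I(f(\bX);\bZ|g(\bY))=nH(Z)-o(n)$. Subtract this from $H(f(\bX)|g(\bY))\le nR_1+o(n)$, and argue likewise for $g$. We get
\begin{equation}\label{eq:ab}
\EE\,b(\bZ)\le n\Delta_1+o(n),\qquad\EE\,a(\bZ)\le n\Delta_2+o(n).
\end{equation}
Fano's inequality also gives
\begin{equation}\label{eq:fano}
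H(\bX|f(\bX),\bY)=o(n).
\end{equation}
Hence $H(f(\bX)|\bar\bX)\ge I(f(\bX);\bX|\bar\bX,\bY)=nH(Z|\bar Z)-o(n)$, and so
\begin{equation}\label{eq:J}
J:=I(f(\bX);\bar\bX)\le n\big(H(\bar Z)+\Delta_1\big)+o(n)\le t^2n .
\end{equation}

\begin{lem}\label{lem:shift}
We have $\max_{\bz\in\HH^n}\|\bz\|=O(\eta n)$. For a $t$-random set $\cP$,
\[
\EE\max\{\|\bz\|:\supp\bar\bz\subseteq\cP\}=O(tn).
\]
\end{lem}
\begin{proof}
The vector $\bX$ is uniform, so $\|\cdot\|$ is symmetric and subadditive, and $\|\bz-\bz'\|\le a(\bz)+b(\bz')$. By (\ref{eq:ab}), \emph{any} coupling of two copies of $\bZ$ satisfies
\begin{equation}\label{eq:step}
\EE\|\bZ-\bZ'\|\le2(A+1)\eta n .
\end{equation}

Suppose that $P_Z(0),P_Z(c)\ge\theta$ for some $c\ne0$. Call a random vector a \emph{step} if its coordinates are i.i.d., symmetric, in $\{0,\pm c\}$, and nonzero with probability at most $\theta$. A step has the law of $\bZ-\bZ'$ under some coupling: exchange the values $0$ and $c$ with the required probability, and otherwise keep $Z_i'=Z_i$.

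Let $\mathcal S$ be a $\tau$-random set. Give each $i\in\mathcal S$ a uniform sign, a uniform multiplicity in $[0:q-1]$, and one of $\lceil\tau/\theta\rceil$ equally likely classes. This writes a uniform element of $\langle c\rangle^{\mathcal S}$ as a sum of at most $q\lceil\tau/\theta\rceil$ steps. Every element of this group is the difference of two uniform elements. Therefore
\[
\EE\max_{\bz\in\langle c\rangle^{\mathcal S}}\|\bz\|\le4q\lceil\tau/\theta\rceil(A+1)\eta n .
\]
The choice $(c,\theta,\tau)=(p,t_0,1)$ proves the first claim. Next take $c$ with $\mu(c)\ge1/q$, and $(\theta,\tau)=(\eta/q,t)$. Then $\langle c\rangle=\GG$, and the second claim follows because $\bz\in\GG^\cP+\HH^n$.
\end{proof}

\section{The Encoder as a Digit Map}\label{app:digit}
Apply strong functional representation to $(\bar\bX,f(\bX))$. For each $\bar\bx$, choose $\psi(\bar\bx)$ uniformly among the points of the coset $\bar\bx$ that have the message assigned to $(\bar\bx,\Omega)$. This gives a random map $\psi:\ZZ_p^n\to\GG^n$. Each $\psi(\bar\bx)$ is uniform on the coset $\bar\bx$. For uniform $\bar\bX$ independent of $\psi$,
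\begin{equation}\label{eq:sfr}
H\big(f(\psi(\bar\bX))\,\big|\,\psi\big)\le J+O(\log n)=O(tn).
\end{equation}

From now on, $\bX_0$ is uniform over $\GG^n$, $\cP$ is a $t$-random set, and $\bX_0,\cP,\psi$ are independent. Put $B=(\bX_0,\psi)$. A family of random vectors is \emph{regular} if they vanish outside $\cP$ and, jointly with $\cP$, are independent of $B$. For regular $\bU\in\ZZ_p^n$, a \emph{point over $\bU$} is
\[
\bX=\bX_0+\iota(\bU)+\bN,
\]
where $\bN$ is an independent uniform element of $\HH^n$. Such a point is uniform over $\GG^n$.

\begin{lem}\label{lem:digit}
There is a subgroup $K\le\HH^n$, determined by $\bX_0$, with the following properties. Let $\sigma(\bx)=\bx-\psi(\bar\bx)\bmod K$.
\begin{enumerate}
\item Every point $\bX$ over a regular vector satisfies $H(\sigma(\bX)|f(\bX),B)=O(tn)$ and $H(f(\bX)|\sigma(\bX),B)=O(tn)$.
\item If $\cP'$ is a $t_0$-random set independent of $B$, then $\EE\log|K\cap\HH^{\cP'}|=O(tn)$.
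\end{enumerate}
\end{lem}
\begin{proof}
Write $M=f(\bX)$, $M_0=f(\bX_0)$ and $\kappa=H(\bX|M,\bar\bX)=n\log|\HH|-H(M|\bar\bX)$. Let $\pi_\bx$ be the uniform law on the points that share the message and the coset of $\bx$.

\emph{The subgroup.} Put $\bW=\bX-\bX_0$, which is independent of $\bX_0$. Given their cosets, $\bX$ and $\bX_0$ are independent and uniform. The chain rule gives
\begin{align*}
\EE\dist(\pi_\bX,\pi_{\bX_0})&=H(\bW|M,M_0,\bar\bX,\bar\bX_0)-\kappa\\
&=H(M|M_0,\bW,\bar\bX,\bar\bX_0)\le\EE\|\bW\|=O(tn).
\end{align*}
Taking $\bU=0$, the triangle inequality gives $\EE\dist(\pi_{\bX_0},\pi_{\bX_0})=O(tn)$. Translate $\pi_{\bX_0}$ into $\HH^n$ and obtain $K$ from \cite[Theorem 1.3]{GGMT}. By the triangle inequality again, $\EE\dist(\pi_\bX,u_K)=O(tn)$ for every regular $\bU$.

Let $\kappa'=H(\bX|\bX\bmod K,M,\bar\bX,\bX_0)$. Then
\[
2\,\EE\dist(\pi_\bX,u_K)=(\kappa-\kappa')+(\EE\log|K|-\kappa'),
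\]
and both terms are nonnegative. So $\kappa$ and $\EE\log|K|$ both lie in $[\kappa',\kappa'+O(tn)]$.

\emph{First statement.} Let $\bX^*=\psi(\bar\bX)$, $M^*=f(\bX^*)$ and $\bW^*=\bX-\bX^*$. Given $(\bar\bX,\bX_0)$, the points $\bX$ and $\bX^*$ are independent and uniform on their coset. Thus $\bW^*$ is uniform over $\HH^n$ and independent of $\bX^*$, and $H(M|M^*)\ge H(M|\bar\bX)$. By Lemma \ref{lem:shift},
\[
H(\bW^*|M,M^*)=n\log|\HH|-H(M|M^*)+H(M|M^*,\bW^*)\le\kappa+O(tn).
\]
Conditioning further on $\bX^*$ shows that $H(\bW^*|\sigma(\bX),M,M^*,\bX_0)\ge\kappa'$. Since $\sigma(\bX)=\bW^*\bmod K$, subtraction gives $H(\sigma(\bX)|M,M^*,\bX_0)=O(tn)$. With (\ref{eq:sfr}), this yields $H(\sigma(\bX)|M,B)=O(tn)$.

Given $B$, the variable $\sigma(\bX)$ is uniform over $\HH^n/K$. Also $H(M)=J+n\log|\HH|-\kappa$. Hence
\begin{align*}
H(M|\sigma(\bX),B)&\le H(M)-H(\sigma(\bX)|B)+H(\sigma(\bX)|M,B)\\
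&=J+\EE\log|K|-\kappa+O(tn)=O(tn).
\end{align*}

\emph{Second statement.} Take $\bU=0$, and let $\Xi=(\cP',\bar\bX,\bX_{[1:n]\setminus\cP'})$. The law $P_Z$ is a mixture that gives weight $t_0$ to the uniform law on $\HH$. So the channel from $\bX$ to $\bY$ can be simulated from $\Xi$, and (\ref{eq:fano}) gives $H(\bX|M,\Xi)=o(n)$. Therefore
\[
\EE\log|K\cap\HH^{\cP'}|=H(\bX|\sigma(\bX),\Xi,B)\le H(M|\sigma(\bX),B)+o(n)=O(tn).\qedhere
\]
\end{proof}

Define a map $\phi:\ZZ_p^n\to\HH^n/K$, determined by $B$, by
\[
\phi(\bu)=\psi(\bar\bX_0+\bu)-\psi(\bar\bX_0)-\iota(\bu)\bmod K .
\]
Then $\phi(0)=0$. Whenever $\bar\bx=\bar\bX_0+\bu$, we have, modulo $K$,
\begin{equation}\label{eq:diff}
\sigma(\bx+\bz)-\sigma(\bx)=\bz-\partial_{\bar\bz}\iota(\bu)-\phi(\bu+\bar\bz)+\phi(\bu).
\end{equation}

\begin{lem}\label{lem:first}
If $(\bU,\bV)$ is regular, then $H(\phi(\bU+\bV)-\phi(\bU)\,|\,\bV,B)=O(tn)$.
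\end{lem}
\begin{proof}
Let $\bX$ be a point over $\bU$, and let $\bZ^*=\iota(\bV)$. Then $\bX+\bZ^*$ is a point over $\bU+\bV$, and $\bX$ is independent of $\bV$. Given $B$, the variable $\sigma(\bX)$ is independent of $(\bU,\bV)$, which determines $\xi=\sigma(\bX+\bZ^*)-\sigma(\bX)$. So
\begin{align*}
H(\xi|\bV,B)&=H(\sigma(\bX+\bZ^*)|\sigma(\bX),\bV,B)\\
&\le H(f(\bX)|\sigma(\bX),B)+\EE\|\bZ^*\|+H(\sigma(\bX+\bZ^*)|f(\bX+\bZ^*),B).
\end{align*}
This is $O(tn)$ by Lemmas \ref{lem:shift} and \ref{lem:digit}. The remaining term $\bZ^*-\partial_\bV\iota(\bU)$ in (\ref{eq:diff}) vanishes outside $\supp\bV$. Its entropy given $\bV$ is at most $tn\log q$.
\end{proof}

\section{The Messages Reveal the Carries}\label{app:carry}
Let $\bS\in\GG^n$ be a random shift such that $(\cP,\bS)$ is independent of $B$, $\supp\bar\bS\subseteq\cP$, and $\bS$ is uniform on its coset given $(\cP,\bar\bS)$. Given $(\bX_0,\cP)$, a \emph{trial} is drawn as follows, independently of $\psi$.
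\begin{itemize}
\item Draw $\bS$. Independently, draw $\bU$ uniform over $\ZZ_p^\cP$ and a point $\bX$ over $\bU$.
\item Draw $\bX'$ afresh from the conditional law of $\bX$ given $(\bX_0,\cP,\bS,f(\bX),f(\bX+\bS))$. Put $\bU'=\bar\bX'-\bar\bX_0$.
\end{itemize}
Replacing $\bX$ by $\bX'$ changes neither the two messages nor the joint law with $(B,\cP,\bS)$. So $(\bU,\bar\bS)$ and $(\bU',\bar\bS)$ are each regular, although $(\bU,\bU')$ need not be.

\begin{lem}\label{lem:carry}
There are random digit maps $d_1,\dots,d_n$, conditionally independent of the trial given $(\bX_0,\cP)$, such that
\[
\EE\,\big|\{i:\partial_{\bar S_i}d_i(U_i)\ne\partial_{\bar S_i}d_i(U_i')\}\big|\le tn\Big(\frac{pr}{k}+O\Big(\frac1{\log(1/t)}\Big)\Big).
\]
\end{lem}

We prove this after three lemmas. Run $k$ auxiliary trials, conditionally independent given $(\bX_0,\cP)$. Let $\Gamma$ consist of $B$ and their $2k$ messages $f(\bX),f(\bX+\bS)$. Given $B$, $\cP$ and their cosets, the $2k$ encoded points are independent and uniform on those cosets. Each message thus has conditional entropy $J$ below its unconditional entropy, and
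\begin{equation}\label{eq:ctx}
I(\cP;\Gamma)\le2kJ=O(tn).
\end{equation}

Call a random variable $\xi$ \emph{negligible} if $H(\xi|\Gamma)=O(tn)$. Write $\xi\equiv\xi'$ if $\xi-\xi'$ is negligible. A sum of boundedly many negligible variables is negligible, whatever their dependence. Every argument below uses a number of such operations that is bounded in terms of $p,r,k$.

\begin{lem}\label{lem:loc}
The following hold with no independence assumptions.
\begin{enumerate}
\item Let $\cP$ be the disjoint union of random sets $\cP_1$ and $\cP_2$. If $H(\xi|\cP_j,\Gamma)=O(tn)$ for $j=1,2$, then $\xi$ is negligible.
\item If $\bV\in\HH^\cP$ and $\bV\bmod K$ is negligible, then $\EE|\supp\bV|=O(tn/\log(1/t))$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $t_j=\EE|\cP_j|/n$, so that $t_1+t_2=t$. Then
\[
H(\cP_1)+H(\cP_2)\le n\,h_b(t_1)+n\,h_b(t_2)\le n\,h_b(t)+tn\log(2e).
\]
By (\ref{eq:ctx}), $H(\cP_1,\cP_2|\Gamma)\ge n\,h_b(t)-O(tn)$. So $I(\cP_1;\cP_2|\Gamma)=O(tn)$. The first statement follows from
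\[
H(\xi|\Gamma)\le H(\xi|\cP_1,\Gamma)+H(\xi|\cP_2,\Gamma)+I(\cP_1;\cP_2|\Gamma).
\]

For the second, enlarge $\cP$ to a $t_0$-random set $\cP'$ using fresh randomness. Given $\cP'$ and $\bV\bmod K$, there are $|K\cap\HH^{\cP'}|$ possible values of $\bV$. Lemma \ref{lem:digit} gives $H(\bV|\cP',\Gamma)=O(tn)$. Also $I(\cP;\Gamma|\cP')\le I(\cP;\Gamma)$. Hence $I(\cP;\bV|\cP')=O(tn)$.

On the other hand, given $\cP'$, a fixed subset of size $l$ lies in $\cP$ with probability $(t/t_0)^l$. The support of $\bV$ always lies in $\cP$. Thus $I(\cP;\bV|\cP')\ge\EE|\supp\bV|\log(t_0/t)$, and $t\le t_0^2$ completes the proof.
\end{proof}

Let $\MM=\ZZ_{p^{r-1}}^{\,p-1}$, with coordinates indexed by the nonzero $c\in\ZZ_p$. Define $\mathsf e:\ZZ_p\to\MM$ by letting $\mathsf e(0)=0$ and $\mathsf e(c)$ be the $c$th unit vector. For $\mathbf w\in\MM^n$, put
\[
\Lambda(\mathbf w)=\sum_{y\in\MM}\ \sum_{c\ne0}y(c)\,\phi\big(c\,\one_{\{i:\,w_i=y\}}\big)\ \in\ \HH^n/K .
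\]
This is well defined because $p^{r-1}$ annihilates $\HH$.

\begin{lem}\label{lem:add}
For regular $\bU\in\ZZ_p^n$, we have $\Lambda(\mathsf e(\bU))\equiv\phi(\bU)$. For a regular pair $\bW,\bW'\in\MM^n$, we have $\Lambda(\bW+\bW')\equiv\Lambda(\bW)+\Lambda(\bW')$.
\end{lem}
\begin{proof}
Let $(\bV_1,\bV_2)$ be a regular pair in $\ZZ_p^n$ with disjoint supports. Put $\xi=\phi(\bV_1+\bV_2)-\phi(\bV_1)-\phi(\bV_2)$. Lemma \ref{lem:first} gives $H(\xi|\bV_j,B)=O(tn)$ for $j=1,2$. Take $\cP_1=\supp\bV_1$ and $\cP_2=\cP\setminus\cP_1$. Then $H(\bV_j|\cP_j)\le tn\log p$, so Lemma \ref{lem:loc} shows that $\xi$ is negligible.

Thus $\phi$ is additive, up to $\equiv$, over any bounded regular family with disjoint supports. This proves the first claim. For the second, let $\mathcal S_{y,y'}=\{i\in\cP:W_i=y,\ W_i'=y'\}$. Then
\[
\Lambda(\bW)\equiv\sum_{y,y'}\sum_{c\ne0}y(c)\,\phi(c\,\one_{\mathcal S_{y,y'}}).
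\]
The same formula holds for $\bW'$ and for $\bW+\bW'$, with coefficients $y'(c)$ and $y(c)+y'(c)$.
\end{proof}

We now treat vectors that are not regular. Call $\bF$ \emph{fresh} if, given $\cP$, it is uniform over $\MM^\cP$ and independent of all other variables under discussion. A random pair $(\bW,\bV)\in\MM^\cP\times\HH^\cP$, which may depend on $\Gamma$, is \emph{null} if
\[
\Lambda(\bF+\bW)-\Lambda(\bF)+\bV\equiv0\qquad\text{in }\HH^n/K
\]
for fresh $\bF$. This depends only on the joint law, so the choice of $\bF$ does not matter. Note that $\bF+\bW$ is fresh whenever $\bF$ is.

\begin{lem}\label{lem:null}
Sums and differences of null pairs are null. If $(\bW,\bV)$ is null and $\bL\in\ZZ_{p^{r-1}}^\cP$ is any random vector, then the coordinatewise product $(\bL\bW,\bL\bV)$ is null.
\end{lem}
\begin{proof}
For a sum, apply the definition to the first pair with $\bF$ and to the second with $\bF+\bW$, and add. For a negative, apply it with $\bF-\bW$.

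Next let $\bL=\one_{\cP_1}$ be regular, and put $\cP_2=\cP\setminus\cP_1$. Define
\[
\xi_j=\Lambda\big((\bF+\bW)_{\cP_j}\big)-\Lambda(\bF_{\cP_j})+\bV_{\cP_j}.
\]
Each of $\bF$, $\bF+\bW$ and $\bF+\bW_{\cP_1}$ is regular jointly with $\one_{\cP_1}$. Split each over $\cP_1$ and $\cP_2$ by Lemma \ref{lem:add}. This gives
\[
\xi_1+\xi_2\equiv0,\qquad\Lambda(\bF+\bW_{\cP_1})-\Lambda(\bF)+\bV_{\cP_1}\equiv\xi_1 .
\]
The variable $\xi_j$ is a function of $B$ and of three vectors that vanish outside $\cP_j$. So $H(\xi_j|\cP_j,\Gamma)=O(tn)$. As $\xi_1\equiv-\xi_2$, we also have $H(\xi_1|\cP_2,\Gamma)=O(tn)$. By Lemma \ref{lem:loc}, $\xi_1$ is negligible, which proves the claim for this $\bL$.

Any regular $\bL$ is a sum of fewer than $p^{r-1}$ regular indicators. Finally, an arbitrary $\bL$ equals $(\bL+\bL')-\bL'$, where $\bL'$ is uniform over $\ZZ_{p^{r-1}}^\cP$ and independent of everything else given $\cP$. Each of these two terms is regular.
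\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:carry}]
For a trial, define
\[
\bW=\partial_{\bar\bS}\mathsf e(\bU)-\partial_{\bar\bS}\mathsf e(\bU')\in\MM^\cP,\qquad
\bV=\partial_{\bar\bS}\iota(\bU)-\partial_{\bar\bS}\iota(\bU')\in\HH^\cP .
\]
We first show that this pair is null for each auxiliary trial. The messages of $\bX$, $\bX+\bS$, $\bX'$ and $\bX'+\bS$ are part of $\Gamma$. By Lemma \ref{lem:digit}, the values of $\sigma$ at these four points are negligible. Subtracting the two instances of (\ref{eq:diff}) gives
\[
\big[\phi(\bU+\bar\bS)-\phi(\bU)\big]-\big[\phi(\bU'+\bar\bS)-\phi(\bU')\big]+\bV\equiv0 .
\]
Put $\bW_1=\partial_{\bar\bS}\mathsf e(\bU)$ and $\bW_2=\partial_{\bar\bS}\mathsf e(\bU')$. By Lemma \ref{lem:add}, the two brackets are equivalent to $\Lambda(\bW_1)$ and $\Lambda(\bW_2)$. The pairs $(\bF-\bW_2,\bW_1)$ and $(\bF-\bW_2,\bW_2)$ are each regular. So Lemma \ref{lem:add} also gives $\Lambda(\bF+\bW)-\Lambda(\bF)\equiv\Lambda(\bW_1)-\Lambda(\bW_2)$. Hence $(\bW,\bV)$ is null.

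Let $\mathcal R_i\le\MM\times\HH$ be generated by the $k$ values of $(W_i,V_i)$ from the auxiliary trials. Call $i$ \emph{bad} if $\mathcal R_i$ contains an element $(0,h)$ with $h\ne0$. At each bad $i$, choose coefficients that express such an element; elsewhere use zero coefficients. By Lemma \ref{lem:null}, the resulting combination of the $k$ pairs is null. It has the form $(0,\bV^*)$, where $\supp\bV^*$ is the set of bad indices. By Lemma \ref{lem:loc}, the expected number of bad indices is $O(tn/\log(1/t))$.

If $i$ is not bad, then $\mathcal R_i$ is the graph of a homomorphism from a subgroup of $\MM$ to $\HH$. The group $\HH$ is cyclic of order $p^{r-1}$, which annihilates $\MM$. So this homomorphism extends to $\MM$, just as a character does. We obtain $\chi_i:\MM\to\HH$ with $v=\chi_i(w)$ for all $(w,v)\in\mathcal R_i$. Set
\[
d_i(u)=\iota(u)-\chi_i(\mathsf e(u)),
\]
and set $d_i=\iota$ at bad indices. These are digit maps, and they depend only on the auxiliary trials.

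Now run one more trial. If $i$ is not bad, then $\partial_{\bar S_i}d_i(U_i)-\partial_{\bar S_i}d_i(U_i')=V_i-\chi_i(W_i)$. This vanishes if $(W_i,V_i)\in\mathcal R_i$, which always holds for $i\notin\cP$. The group $\MM\times\HH$ has order $p^{p(r-1)}$. Among any $k+1$ of its elements, at most $p(r-1)$ lie outside the subgroup generated by the others. The trials are exchangeable given $\cP$. So for $i\in\cP$, the probability that $(W_i,V_i)\notin\mathcal R_i$ is at most $pr/k$.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:final}
The model is symmetric in the encoders, so it suffices to bound $\Delta_1$. Fix $0<\alpha\le1/10$. Choose $k$, and then $t$, so that the bound in Lemma \ref{lem:carry} is at most $\alpha^2tn$. Any smaller $t$ also works. Let $\eta$ satisfy (\ref{eq:eta}) and $\eta\le\alpha t/4$. Put $m=\lfloor\alpha t/(2\eta)\rfloor$, so that $\alpha/4\le m\eta/t\le\alpha/2$.

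Given $\cP$, draw $\bZ_1,\bZ_1',\dots,\bZ_m,\bZ_m'$ independently, with independent coordinates. A coordinate has law $\nu$ outside $\cP$, and law $(1-\eta/t)\nu+(\eta/t)\mu$ inside $\cP$. Each of these vectors has marginal law $P_Z^n$. With an independent uniform $\bN'\in\HH^n$, let
\[
\bS=\bN'+\sum_{j=1}^m(\bZ_j-\bZ_j').
\]
Apply Lemma \ref{lem:carry} to this shift. Write $C_i=\partial_{\bar S_i}d_i(U_i)$ and $C_i'=\partial_{\bar S_i}d_i(U_i')$.

Let $\cT=\supp\bar\bZ_m'$, $\bY=\bX+\bS+\bZ_m'$ and $G=(f(\bX),g(\bY))$. Let $\Theta$ consist of $\bX_0$, $\cP$, the digit maps, $\bN'$, and all the noise vectors except $\bZ_m'$. Given $\Theta$, the vector $\bZ_m'$ is independent of $(\bU,G)$, because it cancels in $\bY$. The triple $(\bX+\bS,\bY,\bZ_m')$ has the law of the sources and their difference. So (\ref{eq:ab}) gives
\begin{align}
n\Delta_1+o(n)&\ge H(f(\bX+\bS)\,|\,g(\bY),\bZ_m')\ \ge\ I(\bC_\cT;f(\bX+\bS)\,|\,G,\Theta,\bZ_m')\notag\\
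&=H(\bC_\cT|\Theta,\bZ_m')-I(\bC_\cT;G|\Theta,\bZ_m')-H(\bC_\cT|f(\bX+\bS),G,\Theta,\bZ_m').\label{eq:three}
\end{align}
We bound the three terms in turn.

\subsection{The entropy of the carries}
Given $(\Theta,\bZ_m')$, the $U_i$ with $i\in\cP$ are independent and uniform. Each index lies in $\cT$ with probability $\eta$, and then $Z_{m,i}'$ has law $\mu$ and is independent of $d_i$. Independently of both, with probability at least $1-2m\eta/t\ge1-\alpha$, the other noise vectors have $i$th coordinate in $\HH$. In that case $\bar S_i=-\bar Z_{m,i}'$. Since $H(\partial_{-a}d(U))=H(\partial_ad(U))$, definition (\ref{eq:gamma}) gives
\[
H(\bC_\cT|\Theta,\bZ_m')\ge(1-\alpha)\gamma\eta n .
\]

\subsection{The information available before the last step}
Given $\Theta$, the set $\cT$ contains each index of $\cP$ with probability $\eta/t$, independently of $(\bU,G)$. The coordinates of $\bU$ are independent, so
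\[
I(\bC_\cT;G|\Theta,\bZ_m')\le I(\bU_\cT;G|\Theta,\bZ_m')\le\frac\eta t\sum_iI(U_i;G|U^{i-1},\Theta)=\frac\eta t\,I(\bU;G|\Theta).
\]
We have $I(\bU;f(\bX)|\Theta)\le J\le t^2n$. Pass from $f(\bX)$ to $g(\bY)$ one shift at a time, using Lemma \ref{lem:shift}, (\ref{eq:ab}) and (\ref{eq:step}). This gives
\[
H(g(\bY)|f(\bX),\Theta)\le O(\eta n)+2m(A+1)\eta n\le O(t^2n)+(A+1)\alpha tn .
\]
So the second term of (\ref{eq:three}) is at most $\big((A+1)\alpha+O(t)\big)\eta n$.

\subsection{The uncertainty left after the last step}
Let $N_i$ count the $j$ with $\bar Z_{j,i}'\ne0$. Then
\[
N_i\one\{C_i\ne C_i'\}\le\one\{C_i\ne C_i'\}+N_i(N_i-1),\qquad\EE\,N_i(N_i-1)\le t(m\eta/t)^2 .
\]
The construction is symmetric in $\bZ_1',\dots,\bZ_m'$. Hence
\[
\EE\,|\{i\in\cT:C_i\ne C_i'\}|\le\frac{tn}{m}\Big(\alpha^2+\Big(\frac{m\eta}t\Big)^2\Big)\le5\alpha\eta n .
\]
The vector $\bC'$ is generated from the conditioning variables of the third term and fresh randomness. Fano's inequality and concavity therefore bound that term by $\big(h_b(5\alpha)+5\alpha\log q\big)\eta n$.

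Substitute the three bounds in (\ref{eq:three}) and let $n\to\infty$. We obtain
\[
\frac{\Delta_1}{\eta}\ge(1-\alpha)\gamma-(A+1)\alpha-h_b(5\alpha)-5\alpha\log q-O(t).
\]
Choosing $\alpha$, then $k$, then $t$ makes the right side at least $\gamma-\epsilon$. The conditions on $\eta$ hold for all $\eta$ below some $\eta_0>0$. This proves the theorem. \hfill$\square$

\end{document}
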